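# A SHARP MINIMAX THEOREM FOR THE TWO ARMED BERNOULLI BANDIT WITH UNKNOWN HORIZON

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Two arms, I and II, give independent Bernoulli outcomes with unknown success probabilities $p,q\in[0,1]$. A *strategy* $s$ selects an arm at each of the trials $1,2,\dots$, using the earlier choices and outcomes and possibly a random device. Put $g=|p-q|$. The loss $L_n(s;p,q)$ is $g$ times the expected number of uses of the inferior arm in the first $n$ trials. We write

$$M_n(s)=\max_{p,q}L_n(s;p,q),\qquad r_n=\min_s M_n(s).$$

Vogel [15] proved a minimax theorem for the exponent of growth of the loss, whose value is $\frac12$. His experimenter knows the horizon $n$ and uses a different strategy for each $n$. His bounds place $r_n/\sqrt n$ asymptotically between $0.187$ and $0.376$. Bather [3] raised the lower bound to $0.306$. The problem with known horizon has since been reduced to a normal limit problem by Kolnogorov [8] and, for local parameters, by Adusumilli [1]. Kolnogorov's computations give a constant near $0.32$.

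Less is known when one strategy has to serve for all $n$. Bather [2] proposed such strategies and studied them by simulation. Garivier, Hadiji, Ménard and Stoltz [5] gave one with $M_n\le 1+44\sqrt{2n}$ which also attains the logarithmic bound of Lai and Robbins [9]. Results of this kind give the right order of $M_n$ but not the best constant. In the different problem of prediction with two adversarial experts, an unknown horizon raises the constant [11], and the new constant has been found [7].

We prove a minimax theorem for the constant in front of $\sqrt n$, with a single strategy for all $n$. Its value $C$ is given by a linear minimax problem for families of tests. One strategy attains both $C$ and the Lai–Robbins bound. We also show that $C$ is strictly larger than the constant for a known horizon. We do not evaluate $C$ numerically, beyond showing that it lies between $0.3$ and $0.6$.

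## 2. Statement of the theorems.

Let $H_v$ denote convolution with the normal distribution of mean $0$ and variance $v$. A *field* is a family of measurable functions $F_{x,y}:\mathbb R\to[0,1]$, $x,y>0$, such that each of the following relations holds for almost every $z$:

$$F_{x',y}(z)\ge H_{1/x-1/x'}F_{x,y}(z)\qquad (x<x'),\tag{2.1}$$

$$F_{x,y}(z)+F_{y,x}(-z)=1,\qquad F_{\lambda x,\lambda y}(z)=F_{x,y}(\sqrt\lambda\,z)\quad(\lambda>0).\tag{2.2}$$

We regard $F_{x,y}$ as a test based on the difference of two normal sample means, with sample sizes $x$ and $y$. Its power function is $\beta(x,y,\delta)=H_{1/x+1/y}F_{x,y}(\delta)$. This is nondecreasing in $x$ and nonincreasing in $y$. Define

$$\Gamma(F)=\sup_{\delta>0}\ \delta\int_0^1\beta(1-y,y,\delta)\,dy,\qquad \Gamma=\inf_F\Gamma(F),\qquad C=\Gamma/2.\tag{2.3}$$

Nature now chooses the horizon as well as $p$ and $q$. A strategy of nature is a sequence $\Pi=\{\pi_k\}$, where $\pi_k$ is a distribution of $(n,p,q)$ concentrated on $n\ge k$. The payoff is

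$$l(s,\Pi)=\limsup_{k\to\infty}\int n^{-1/2}L_n(s;p,q)\,d\pi_k .$$

**THEOREM 1.** *The game with payoff $l$ has the value $C$ and a saddle point: there are $s_0$ and $\Pi_0$ with*

$$l(s_0,\Pi)\le l(s_0,\Pi_0)=C\le l(s,\Pi_0)\qquad\text{for all } s,\ \Pi .$$

The lower bound holds even on the average over any long range of horizons.

**THEOREM 2.** *Let $n_k<n_k'$ be integers with $n_k\to\infty$ and $n_k'/n_k\to\infty$. For arbitrary strategies $s_k$,*

$$\liminf_{k\to\infty}\frac1{\log(n_k'/n_k)}\sum_{n_k\le n<n_k'}\frac1n\cdot\frac{M_n(s_k)}{\sqrt n}\ \ge\ C.\tag{2.4}$$

**THEOREM 3.** *There is a randomized strategy $s_0$ such that*

$$\limsup_{n\to\infty}M_n(s_0)/\sqrt n\le C\tag{2.5}$$

*and, for all $p\ne q$ in $(0,1)$,*

$$\limsup_{n\to\infty}\frac{L_n(s_0;p,q)}{\log n}\le\frac{|p-q|}{\mathrm{kl}(\min(p,q),\max(p,q))}.\tag{2.6}$$

Here kl is the Kullback–Leibler divergence of two Bernoulli laws. By [9], the constant in (2.6) is the least possible for a strategy with logarithmic loss at every $(p,q)$.

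**THEOREM 4.** $\ \limsup_{n\to\infty} r_n/\sqrt n<C$.

**COROLLARY TO THEOREMS 2 AND 4.** *There is a $\kappa>1$ such that $\limsup_n M_n(s)/r_n\ge\kappa$ for every strategy $s$.*

**THEOREM 5.** $\ C<0.6$.

The bound $C>0.3$ follows from Theorem 4 and [3].

**REMARK:** An outcome $\xi\in[0,1]$ can be replaced by a Bernoulli variable with success probability $\xi$. Hence all these statements, except the optimality of (2.6), carry over to arbitrary distributions on $[0,1]$. Theorem 4 depends on the fact that only one arm is observed. When both are observed, one strategy is best for all $n$ [15, Section 3].

Theorem 1 is a consequence of Theorems 2 and 3. Indeed, (2.5) gives $l(s_0,\Pi)\le C$. Next consider the game with payoff $L_n/\sqrt n$ in which nature is restricted to $k\le n\le k^2$. The experimenter has finitely many pure strategies, nature has a compact set of them, and the payoff is continuous. So this game has a value $v_k$, and nature has an optimal mixture $\pi_k$. Theorem 2 gives $\liminf v_k\ge C$, and we take $\Pi_0=\{\pi_k\}$.

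The main point in the proofs of Theorems 2 and 3 is that strategies can be turned into fields and fields into strategies. For Theorem 4 we show that a strategy which is good for all $n$ must keep using the arm that is behind. Just before a known horizon, such trials are wasted. The proof of Theorem 5 is independent of the rest, and we use $C<\infty$ throughout.

Several devices are borrowed. These are the description of a strategy as a lattice path [12], the averaging method of Hunt and Stein [10], normal approximation of groups of trials [8], a stopping boundary of the type used in [6], the invariant likelihood ratio of [14], and restarting at geometric times with a random phase [4].

## 3. Proof of Theorem 2.

We begin with a standard approximation.

**LEMMA 1.** *Let $S$ be binomial $(b,p)$, and let $V$ be independent of $S$ and uniform on $(-\frac12,\frac12)$. As $b\to\infty$, the laws of*

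$$\frac{S+V-bp}{\sqrt{bp(1-p)}}\qquad\text{and}\qquad 2\sqrt b\,\Big(\arcsin\sqrt{(S+V)/b}-\arcsin\sqrt p\Big)$$

*tend to $N(0,1)$ in total variation, uniformly for $p$ in compact subsets of $(0,1)$. Here $(S+V)/b$ is truncated to $[0,1]$.*

**PROOF:** The first variable is covered by the local limit theorem and Scheffé's lemma. The second is its image under maps which, together with their derivatives, approach the identity map uniformly on bounded intervals. ∎

Let the outcomes of each arm be drawn in advance, and let $T_1(n),T_2(n)$ count the uses of the two arms. These counts form a lattice path. For $i,j\ge0$ let $A(i,j)$ be the event that the path leaves the rectangle $[0,i]\times[0,j]$ by a use of arm II. Equivalently, $T_2(i+j+1)\ge j+1$.

This event increases with $i$ and decreases with $j$. It depends only on the random device, the first $i$ outcomes of arm I and the first $j$ outcomes of arm II. Moreover

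$$E\,T_2(n)=\sum_{j=0}^{n-1}P\big(A(n-1-j,j)\big).\tag{3.1}$$

We may assume that the averages in (2.4) converge to a finite number $c$. We may also assume that each $s_k$ is symmetric in the arms, since relabelling the arms at random does not increase $M_n$. We shall construct a field with $\Gamma(F)\le2c$.

For real $N>0$ let $P_{k,N}(x,y;\mu,\nu)$ be the probability of $A(\lfloor Nx\rfloor,\lfloor Ny\rfloor)$ under $s_k$ when

$$p=\tfrac12+\frac{\mu}{2\sqrt N},\qquad q=\tfrac12+\frac{\nu}{2\sqrt N}.$$

Set it equal to $0$ if $p$ or $q$ lies outside $[0,1]$. For bounded $f(k,N)$, measurable in $N$, put

$$\Lambda f=\lim_k\frac1{\log(n_k'/n_k)}\int_{n_k}^{n_k'}f(k,N)\,\frac{dN}N,$$

the limit being taken along a fixed free ultrafilter. The functional $\Lambda$ is linear and positive, and is unchanged when $N$ is replaced by $\lambda N$ in $f$. It vanishes if $f\to0$ as $N\to\infty$, uniformly in $k$.

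The affine group of the line is solvable, hence amenable. There is therefore a finitely additive probability $m$ on all subsets of $\mathbb R$ which is invariant under translations and dilations. Define

$$P(x,y;\mu,\nu)=\Lambda P_{k,N}(x,y;\mu,\nu),\qquad \beta(x,y,\delta)=\int P(x,y;u+\delta,u)\,m(du).$$

We show that $\beta$ is the power function of a field. Let $\mathcal P_{x,y}$ be the set of power functions, as functions of $(\mu,\nu)$, of tests based on independent $N(\mu,1/x)$ and $N(\nu,1/y)$ observations. This set is convex and is preserved by a common shift of $\mu$ and $\nu$. It is compact for pointwise convergence, because the set of tests is weak\* compact.

By sufficiency, $P_{k,N}$ is the power of a test based on two binomial counts. A count $S$ can be recovered from $S+V$. So by Lemma 1 there are members of $\mathcal P_{x,y}$ which differ from $P_{k,N}$ by $o(1)$ at each $(\mu,\nu)$, uniformly in $k$.

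Take any linear inequality, involving finitely many points $(\mu,\nu)$, which holds throughout $\mathcal P_{x,y}$. It then holds for $P$ and for all common shifts of $P$. It therefore holds for their $m$-average, which is $\beta(x,y,\mu-\nu)$. By the separation theorem this function belongs to $\mathcal P_{x,y}$.

Normal convolution is injective on bounded functions modulo null sets. The corresponding test is thus almost everywhere invariant under each common shift. By Fubini's theorem it agrees almost everywhere with a function $F_{x,y}$ of the difference of the observations. Hence $\beta(x,y,\cdot)=H_{1/x+1/y}F_{x,y}$.

For $x<x'$ apply the same argument to the event $A(\lfloor Nx'\rfloor,\lfloor Ny\rfloor)\setminus A(\lfloor Nx\rfloor,\lfloor Ny\rfloor)$. It gives

$$\beta(x',y,\cdot)-\beta(x,y,\cdot)=H_{1/x'+1/y}\,G\qquad\text{for some } 0\le G\le 1.$$

By injectivity $F_{x',y}-H_{1/x-1/x'}F_{x,y}=G$, which is (2.1). For large $N$ we also have

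$$P_{k,N}(x,y;\mu,\nu)+P_{k,N}(y,x;\nu,\mu)=1,$$

$$P_{k,N}(\lambda x,\lambda y;\mu,\nu)=P_{k,\lambda N}(x,y;\sqrt\lambda\mu,\sqrt\lambda\nu).$$

The invariance of $\Lambda$ and $m$, followed by injectivity, gives (2.2).

Finally let $\mu-\nu=\delta>0$ and $n=\lfloor N\rfloor$. If $\lfloor Ny\rfloor=j$, then $\lfloor N(1-y)\rfloor\le n-j$. So (3.1) gives, for large $N$,

$$\frac\delta2\int_0^1P_{k,N}(1-y,y;\mu,\nu)\,dy\le\frac{\delta}{2N}E\,T_2(n+1)\le\frac{M_n(s_k)}{\sqrt N}+\frac\delta{2N}.$$

The integrand is monotone in $y$ with values in $[0,1]$, so its Riemann sums converge uniformly in all parameters. Thus $\Lambda$ and the $m$-average commute with the integral. Applying them gives $\frac\delta2\int_0^1\beta(1-y,y,\delta)\,dy\le c$ for every $\delta>0$. Hence $C\le c$. ∎

## 4. Proof of Theorem 3.

We use an auxiliary *normal problem of mesh $h$*, where $1/h$ is an integer. Let $X,Y$ be independent Brownian motions with unit variance and drifts $\mu,\nu$, and put $\delta=\mu-\nu$. Each step lasts for a time $h$ and reveals the next increment of length $h$ of $X$ (arm I) or of $Y$ (arm II).

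In this problem $T_1(t),T_2(t)$ denote the times spent on the arms up to time $t$. We use only strategies for which the law of the choices depends on $\delta$ alone. The risk $R(t,\delta)$ is $|\delta|$ times the expected time spent on the inferior arm up to time $t$.

**LEMMA 2.** *For every $h$ there is a symmetric strategy $\sigma_h$ of mesh $h$, which uses the observations only through the differences of the sample means, such that*

$$R(t,\delta)\le(\Gamma+h)\sqrt t+|\delta|h\qquad\text{for all } t,\delta.\tag{4.1}$$

**PROOF:** Take a field with $\Gamma(F)\le\Gamma+h$. For $i,j\ge1$ write

$$F_{ij}=F_{ih,jh},\qquad v_{ij}=\frac1{ih}+\frac1{jh},\qquad \Delta_{ij}=\frac{X(ih)}{ih}-\frac{Y(jh)}{jh},$$

$$F^-_{ij}=H_{v_{i-1,j}-v_{ij}}F_{i-1,j},\qquad F^+_{ij}=H_{v_{i,j-1}-v_{ij}}F_{i,j-1},$$

with the conventions $F^-_{1j}=0$ and $F^+_{i1}=1$. By (2.1) and (2.2), $F^-_{ij}\le F_{ij}\le F^+_{ij}$ almost everywhere.

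The strategy first uses each arm once, in random order. After $i$ uses of arm I and $j$ uses of arm II, it chooses arm II with probability

$$\frac{F_{ij}-F^-_{ij}}{F^+_{ij}-F^-_{ij}}(\Delta_{ij}),$$

where $0/0$ means $\frac12$. It is symmetric by (2.2). We claim that

$$P\big(\text{the path visits }(i,j)\mid X(ih),Y(jh)\big)=(F^+_{ij}-F^-_{ij})(\Delta_{ij}).\tag{4.2}$$

This holds at $(1,1)$, and we use induction on $i+j$. Given $X(ih)$ and $Y(jh)$, the variable $\Delta_{i-1,j}$ is normal with mean $\Delta_{ij}$ and variance $v_{i-1,j}-v_{ij}$. The same is true of $\Delta_{i,j-1}$, with variance $v_{i,j-1}-v_{ij}$. Each new increment is independent of everything that precedes it. So the conditional probabilities of entering $(i,j)$ by arm I and by arm II are

$$(G-F^-_{ij})(\Delta_{ij})\qquad\text{and}\qquad(F^+_{ij}-G)(\Delta_{ij}).$$

Here $G=H_{v_{i-1,j-1}-v_{ij}}F_{i-1,j-1}$ if $i,j\ge2$, while $G=0$ if $i=1$ and $G=1$ if $j=1$. Adding the two probabilities proves (4.2).

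The probability of visiting $(i,j)$ and then using arm II is therefore $\beta(ih,jh,\delta)-\beta((i-1)h,jh,\delta)$, the second term being $0$ for $i=1$. Summation over $i$ gives $P(A(i,j))=\beta(ih,jh,\delta)$ for $i,j\ge1$. Also $P(A(0,j))=0$ for $j\ge1$.

Let $\delta>0$ and $t'=(n-1)h<t\le nh$. By (3.1), the monotonicity of $\beta$, and (2.2),

$$R(t,\delta)\le\delta h+\delta\int_0^{t'}\beta(t'-y,y,\delta)\,dy=\delta h+\delta t'\int_0^1\beta(1-y,y,\delta\sqrt{t'})\,dy\le\delta h+\Gamma(F)\sqrt t .$$

Negative $\delta$ follow by symmetry. ∎

**LEMMA 3.** *Let $J=[0,1]$ or $J=\{1\}$. Suppose that for all $D',\eta>0$ some normal strategy has $R(t,\delta)\le2c\sqrt t+\eta$ for $t\in J$ and $|\delta|\le D'$. Then there are Bernoulli strategies $s^{(N)}$ and a nonincreasing function $\varepsilon(N)\to0$ such that*

$$M_n(s^{(N)})\le c\sqrt n+\varepsilon(N)\sqrt N\qquad\text{whenever } n/N\in J,\tag{4.3}$$

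*and $L_N(s^{(N)};p,q)=O(\log N)$ for each fixed pair $p\neq q$.*

**PROOF:** Fix $\eta<\frac14$, and let $K$ be the largest power of $2$ not exceeding $\eta N$. The strategy has two stages.

*First stage.* Use the arms in pairs, and let $U_k$ be the difference of the success counts after $k$ pairs. At $k=1,2,4,\dots,K$ check whether

$$|U_k|\ge\alpha_k=\sqrt{2k\log(N/k)}.$$

If so, use the leading arm for all remaining trials.

Suppose $p>q$. Hoeffding's inequality gives $P(U_k\le-\alpha_k)\le(k/N)e^{-kg^2/2}$. It also gives $P(U_k<\alpha_k)\le e^{-kg^2/8}$ when $kg\ge2\alpha_k$. Continuing after the check at $k$ costs $k$ further pairs, and a wrong decision costs at most $gN$. The loss from these two sources is thus at most

$$1+\sum_{k=1,2,4,\dots,K}gk\Big(1_{\{kg<2\alpha_k\}}+2e^{-kg^2/8}\Big).\tag{4.4}$$

Each summand is at most $2\alpha_k+3\sqrt k$. So (4.4) is $1+O(\sqrt{N\eta\log(1/\eta)})$, with an absolute constant. For fixed $g$ it is also $O(\log N)$, uniformly in $\eta$, since $kg<2\alpha_k$ implies $k<8g^{-2}\log N$.

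If $g\ge D/\sqrt N$ and $D=D(\eta)$ is large enough, the first stage ends without a decision with probability at most $e^{-\eta Ng^2/16}$. Whatever is done afterwards then costs at most

$$gNe^{-\eta Ng^2/16}\le\eta\sqrt N.\tag{4.5}$$

*Second stage.* If no decision was made, discard the data. Reverse each new outcome independently with probability $\eta$. The success probabilities become $p',q'\in[\eta,1-\eta]$, with $p'-q'=(1-2\eta)(p-q)$.

Take the normal strategy belonging to $\eta$ and $D'=2D/\sqrt\eta$, and let $h$ be its mesh. Put $b=\lceil hN\rceil$ and $N'=b/h\ge N$. Carry out each of its steps by $b$ trials, and report to it the observation $2\sqrt{bh}\arcsin\sqrt{(S+V)/b}$, where $S$ counts the successes after reversal.

Only $1/h$ groups from each arm can be involved. By Lemma 1, the joint law of their reports is within $o(1)$ in total variation of that in the normal problem with

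$$\mu=2\sqrt{N'}\arcsin\sqrt{p'},\qquad\nu=2\sqrt{N'}\arcsin\sqrt{q'},$$

uniformly in $p,q$. The derivative of $\arcsin\sqrt p$ is $1/(2\sqrt{p(1-p)})$. Hence for $g<D/\sqrt N$ and large $N$,

$$2(1-2\eta)\sqrt{N'}\,g\le|\delta|\le D'.$$

For such $g$ and for $n/N\in J$, the first $n$ trials of this stage cost at most

$$\frac{\sqrt{N'}\,R(n/N,\delta)}{2(1-2\eta)}+o(gN')\le c\sqrt n+O(\eta\sqrt N)+o(\sqrt N).$$

Adding the two stages and letting $\eta=\eta_N$ tend to $0$ slowly enough gives (4.3). We may require $\eta_N\ge N^{-1/2}$ and $D(\eta_N)=o(\sqrt N)$. Then for fixed $g>0$ the left side of (4.5) tends to $0$, and (4.4) gives the logarithmic bound. ∎

We also need a strategy $s^*$, not depending on the horizon, which satisfies (2.6) and

$$L_n(s^*;p,q)\le c^*g^{-1}\log n\qquad(n\ge2,\ g>0)\tag{4.6}$$

with an absolute constant $c^*$. Kullback–Leibler Maillard sampling has both properties [13, Section 4]. Since $L_n\le gn$, (4.6) implies $M_n(s^*)\le\sqrt{c^*n\log n}$.

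*Construction of $s_0$.* By Lemma 2, we may apply Lemma 3 with $J=[0,1]$ and $c=C$. Choose a nondecreasing sequence $\ell_j\ge2$ which tends to infinity so slowly that $\ell_j=o(j)$ and $\varepsilon(e^j)e^{\ell_j}\to0$. Put $a_1=1$ and $a_{j+1}=a_j+\ell_j$. Draw one uniform variable $U$ on $[0,1]$, and let

$$N_j=\lceil\exp(a_j+U\ell_j)\rceil,\qquad m_j=\lceil\sqrt{\log N_j}\,\rceil .$$

Then $N_j\ge e^j$ and $3\le N_j/N_{j-1}\le2e^{\ell_j}$.

Round $j$ begins by enlarging an auxiliary sample to a total of $m_j$ pairs of trials. A block of $N_j$ trials follows. If the two auxiliary means differ by at most $m_j^{-1/4}$, the block is played by a fresh copy of $s^{(N_j)}$. Otherwise it is played by $s^*$, which resumes where it last stopped and sees only its own observations. Given $U$ and the auxiliary outcomes, the assignment of blocks is fixed and is independent of the outcomes within them.

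Let trial $n$ lie in round $k$. Then $N_{k-1}\le n$ and $k\le1+\log n$, and $k\to\infty$ uniformly in $U$. For large $n$ we have $N_k\le2e^{\ell_k}n\le n^2$. The auxiliary sample therefore costs $O(\sqrt{\log n})$.

*Proof of* (2.5). Given $U$, the blocks played by the $s^{(N_j)}$ cost at most

$$C\sqrt n+\varepsilon(N_k)\sqrt{N_k}+O(\sqrt{N_{k-1}}).$$

The second term is $o(\sqrt n)$ by the choice of the $\ell_j$. For the third, fix $B>0$. If $N_{k-1}\ge e^{-B}n$, some point $a_j+U\ell_j$ lies in $[\log n-B-1,\log n]$. The $j$th point is uniform on $[a_j,a_{j+1}]$, and these intervals do not overlap and have lengths tending to infinity. So this event has probability $o(1)$. As $B$ is arbitrary, $E\sqrt{N_{k-1}}=o(\sqrt n)$.

It remains to treat the blocks played by $s^*$. If $g\ge n^{-1/4}$, they cost $o(\sqrt n)$ by (4.6). Let $g<n^{-1/4}$. If $s^*$ receives only blocks with $N_j\le\sqrt n$, it costs at most $2g\sqrt n$. A block with $j\le k$ and $N_j>\sqrt n$ goes to $s^*$ with probability at most $2\exp(-\sqrt{m_j}/8)$, because $m_j^{-1/4}\ge2g$ for large $n$. Here $m_j\ge(\frac12\log n)^{1/2}$, so the sum of these probabilities is $o(1/\sqrt{\log n})$. Multiplied by $M_n(s^*)$, this is again $o(\sqrt n)$. All these estimates are uniform in $p,q$.

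*Proof of* (2.6). Fix $p\ne q$. The blocks played by $s^*$ cost at most $L_n(s^*;p,q)$. For large $j$, block $j$ goes to $s^{(N_j)}$ with probability at most $e^{-m_jg^2/8}$, and it then costs $O(\log N_j)$. Since $\log N_j$ increases by at least $1$ at each step, $\sum_j e^{-m_jg^2/8}\log N_j$ is bounded uniformly in $U$. Thus

$$L_n(s_0;p,q)\le L_n(s^*;p,q)+O(\sqrt{\log n}).\qquad∎$$

## 5. Proof of Theorem 4.

By (2.5) and Vogel's lower bound, $\Gamma>0$. We shall improve the strategy $\sigma_h$ of Lemma 2 at one horizon. Let $h\le\epsilon\le\frac14$ be powers of $2$. The constants $c_i>0$, $B$, $B'$ and $\rho$ below depend on neither $h$ nor $\epsilon$. Let $\Delta_t$ be the difference of the sample means at time $t$.

If an event $A$ depends only on the random device and on $X,Y$ over $[0,t]$, the Cauchy–Schwarz inequality gives

$$P_{\mu',\nu'}(A)\ge P_{\mu,\nu}(A)^2\exp\{-t(\mu-\mu')^2-t(\nu-\nu')^2\}.\tag{5.1}$$

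*Step 1: $\sigma_h$ uses the arm that is behind.* For $d=6(\Gamma+1)$, (4.1) gives $E_{d,0}T_2(2)\le\frac12$. So the event $A=\{T_2(2)\le1\}$ has $P_{d,0}(A)\ge\frac12$. It is the complement of $A(1/h-1,1/h)$ and thus depends on $X,Y$ only over $[0,1]$. By (5.1), $P_{0,1}(A)\ge c_0$.

Choose $B$ so large that, with $P_{0,1}$-probability at least $1-c_0/2$,

$$\sup_{x\ge1}|X(x)/x|\le B,\qquad|Y(1)|\le B.\tag{5.2}$$

The event that $A$ and (5.2) hold is independent of the increments of $Y$ after time $1$. Uniformly in $|Y(1)|\le B$, these increments have a positive probability of producing

$$-B-2\le Y(y)/y\le-B-1\qquad\text{for all } 2\le y\le3.\tag{5.3}$$

So the event $G$ that $A$, (5.2) and (5.3) all hold has $P_{0,1}(G)\ge2c_1$.

Under $P_{0,1}$ arm II is the better one. By (4.1) we can fix an integer $\rho>3$ with

$$P_{0,1}(T_2(\rho)<3)\le\frac{(\Gamma+1)\sqrt\rho+1}{\rho-3}\le c_1 .$$

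For the multiples $t$ of $\epsilon$ in $[3,\rho)$ put

$$K_t=\{T_1(t)\ge1,\ \ 2\le T_2(t)\le3,\ \ 1\le\Delta_t\le2B+2\},\qquad Z_t=T_2(t+\epsilon)-T_2(t).$$

On $G$, the event $K_t$ occurs whenever $2\le T_2(t)\le3$. Hence $\sum_tZ_t1_{K_t}\ge1-\epsilon$ on $G\cap\{T_2(\rho)\ge3\}$, an event of $P_{0,1}$-probability at least $c_1$. The sum depends on $X,Y$ only over $[0,\rho]$. By (5.1), its expectation under $P_{0,0}$ is at least $\frac12c_1^2e^{-\rho}$. It has fewer than $\rho/\epsilon$ terms, so there is a $t$ with

$$E_{0,0}[Z_t1_{K_t}]\ge c_2\epsilon.\tag{5.4}$$

Fix this $t$ and put $u=t+\epsilon$. Then $3\le u\le\rho$.

*Step 2: these trials can be saved.* Let $\sigma'$ follow $\sigma_h$, except between the times $t$ and $u$. There it uses only arm I if $K_t$ occurs, and only arm II if the mirror image of $K_t$ occurs. Let $R$ and $R'$ be the risks of $\sigma_h$ and $\sigma'$. By symmetry it suffices to consider $\delta>0$, and then

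$$R(u,\delta)-R'(u,\delta)=\delta\big(E_\delta[Z_t1_{K_t}]-E_{-\delta}[Z_t1_{K_t}]\big),$$

where the subscript is the value of $\mu-\nu$.

Split $K_t$ according to the value $(x,y)$ of $(T_1(t),T_2(t))$. The contribution of each part depends only on $\mu-\nu$, so we may compute it with $(\mu,\nu)=\pm(\delta y/t,-\delta x/t)$. On that part, the likelihood ratio of the observations up to time $t$ with respect to $P_{0,0}$ is

$$\exp(\pm\delta w\Delta_t-\delta^2w/2),\qquad w=xy/t\in[\tfrac23,3].$$

The joint law of the next pieces of length $\epsilon$ of $X$ and $Y$ is within $\delta\sqrt\epsilon$ of its law under $P_{0,0}$ in total variation. Since $0\le Z_t\le\epsilon$, the conditional expectations of $Z_t$ under the two laws differ by at most $\delta\epsilon^{3/2}$. It follows that

$$R(u,\delta)-R'(u,\delta)\ge2\delta\,E_{0,0}\Big[1_{K_t}e^{-\delta^2w/2}\big(Z_t\sinh(\delta w\Delta_t)-\delta\epsilon^{3/2}\cosh(\delta w\Delta_t)\big)\Big].$$

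With (5.4) this gives

$$R'(u,\delta)\le R(u,\delta)-\epsilon\gamma(\delta)+B'\epsilon^{3/2},\tag{5.5}$$

where

$$\gamma(\delta)=2c_2\delta e^{-3\delta^2/2}\sinh(2\delta/3)>0,\qquad B'=\sup_{\delta>0}2\delta^2e^{-\delta^2/3}\cosh\big(6(B+1)\delta\big)<\infty.$$

*Step 3: the gain can be made uniform in $\delta$.* For large $\delta$ we use a rule of Vogel's type. Let $\sigma''$ use the arms in pairs until $|X-Y|\ge a=\Gamma/4$, and the leader afterwards.

By Wald's identity, the pairs taken up to time $\rho$ cost at most $a$ plus the expected largest absolute increment of $X-Y$ in $\rho/h$ steps. This is $a+o(1)$. Here and below, $o(1)$ refers to $h\to0$ and is uniform for bounded $\delta$. Since $e^{-\delta(X-Y)}$ is a martingale, the wrong arm is chosen with probability at most $e^{-a\delta}$. So the risk of $\sigma''$ at time $u$ is at most $a+\rho\delta e^{-a\delta}+o(1)$.

Put $d_0=\Gamma/(2\rho)$. Choose $d_1>d_0$ so that $a+\rho\delta e^{-a\delta}\le\Gamma/2$ for $\delta\ge d_1$. Let $\gamma_0>0$ be the minimum of $\gamma$ on $[d_0,d_1]$. Now use $\sigma''$ with probability $\alpha=\epsilon\gamma_0/(2\rho d_1)$, and $\sigma'$ otherwise. Every strategy has risk at most $\rho\delta$ at time $u$. Together with (4.1) and (5.5), this bounds the risk of the mixture at time $u$ by

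$$\begin{cases}\Gamma/2, & \delta\le d_0,\\[2pt] \Gamma\sqrt u-\epsilon\gamma_0/2+B'\epsilon^{3/2}+o(1), & d_0\le\delta\le d_1,\\[2pt] \Gamma\sqrt u-\alpha\Gamma/2+B'\epsilon^{3/2}+o(1), & \delta\ge d_1.\end{cases}$$

Both gains are proportional to $\epsilon$. Fix $\epsilon$ small enough. Then all three bounds are at most $(\Gamma-c_3)\sqrt u+o(1)$, where $c_3>0$ does not depend on $h$.

Replacing $X(x),Y(y)$ by $X(ux)/\sqrt u,\ Y(uy)/\sqrt u$ gives a strategy of mesh $h/u$. Its risk at time $1$ is at most $\Gamma-c_3+o(1)$, uniformly for bounded $\delta$. Lemma 3 with $J=\{1\}$ now yields

$$\limsup_{N\to\infty}r_N/\sqrt N\le C-c_3/2.\qquad∎$$

The corollary follows, since Theorem 2 gives $\limsup M_n(s)/\sqrt n\ge C$ for every $s$.

## 6. Proof of Theorem 5.

Let $\xi_1,\xi_2$ be independent standard exponential variables, and put

$$\theta(x,y)=\tfrac12\sqrt{\max(x,y)}\,\Big(\frac1y-\frac1x\Big),\qquad F_{x,y}(z)=P\Big(\theta+\frac{\xi_2}{\sqrt y}-\frac{\xi_1}{\sqrt x}>z\Big).$$

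Clearly (2.2) holds. To check (2.1), write $f=-\partial_zF$. This is a two-sided exponential density, and $\partial_z^2F\le\sqrt y\,f$. Since $-\xi_1/\sqrt x$ increases with $x$, we have $\partial_xF\ge f\,\partial_x\theta$. For $x<y$ we have $\partial_x\theta=\sqrt y/(2x^2)$, and for $x>y$

$$\partial_x\theta=\frac1{4y\sqrt x}+\frac1{4x^{3/2}}\ge\frac{\sqrt y}{2x^2}.$$

Therefore, for $x<x'$,

$$\partial_x\big(H_{1/x-1/x'}F_{x,y}\big)=H_{1/x-1/x'}\Big(\partial_xF-\frac{\partial_z^2F}{2x^2}\Big)\ge0,$$

and integration up to $x'$ gives (2.1).

Now let $x+y=1$ and $r=\sqrt{y/x}$. Conditioning on $\xi_1$ shows that $F_{x,y}(z)\le e^{-\sqrt y(z-\theta)}/(1+r)$. With $u=\delta y$ this gives

$$\beta(x,y,\delta)\le\psi_y(u)=\frac1{1+r}\exp\Big(\sqrt y\,\theta+\frac1{2x}-\frac u{\sqrt y}\Big).$$

Hence $\Gamma(F)\le\int_0^\infty\min(1,\psi(u))\,du$, where $\psi=\sup_y\psi_y$. We claim that

$$\psi(0.6)\le0.9,\qquad\psi(1)\le0.38,\qquad\psi(2)\le0.11.\tag{6.1}$$

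For $r\le1$ we have

$$\log\psi_y(u)=\frac{1/r-r}2+\frac{1+r^2}2-\log(1+r)-\frac{u\sqrt{1+r^2}}r .$$

On $[0,1]$, comparison with chords gives $\sqrt{1+r^2}\ge1+(\sqrt2-1)r^2$ and $r^2/2-\log(1+r)\le(\frac12-\log2)r$. So for $u>\frac12$,

$$\log\psi_y(u)\le\frac12-\frac{u-\frac12}r-r\big(\log2+(\sqrt2-1)u\big)\le\frac12-2\sqrt{\big(u-\tfrac12\big)\big(\log2+(\sqrt2-1)u\big)} .$$

At $u=0.6,\,1,\,2$ this bounds $\psi_y$ by $0.893,\ 0.373,\ 0.081$.

For $r\ge1$ we have

$$\psi_y(u)=\frac{e^{1-u/\sqrt y}}{1+r}\le\frac{e^{1-u}y^{u/2}}{1+r}.$$

At $u=0.6$ the right side is at most $e^{0.4}/2<0.75$. At $u=1$ it equals $\sqrt{xy}/(\sqrt x+\sqrt y)\le8^{-1/2}<0.36$. At $u=2$ it equals $e^{-1}/(1+r+r^{-1}+r^{-2})$. This is less than $0.11$, because $r/2+r^{-1}\ge\sqrt2$ and $r/2+r^{-2}\ge3\cdot16^{-1/3}>1.1$. Thus (6.1) is proved.

The function $\log\psi$ is a supremum of linear functions with slopes at most $-1$. So it is convex, and $\psi(u)\le\psi(2)e^{2-u}$ for $u\ge2$. Interpolating $\log\psi$ linearly between the bounds in (6.1), we obtain

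$$2C\le\Gamma(F)\le0.6+0.4\,\frac{0.9-0.38}{\log(0.9/0.38)}+\frac{0.38-0.11}{\log(0.38/0.11)}+0.11<1.18.\qquad∎$$
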